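\documentclass[journal,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{An Approximate Max-Flow Min-Cut Theorem for Coded Caching on Symmetric Networks with Bounded Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded caching is well understood when a server reaches its users over one shared link. Much less is known when the users are reached along several paths through a network of relays. We consider directed networks whose users and links are labeled by sets of bounded size, and which are unchanged when the label alphabets are permuted. The users form one orbit and do not transmit. Each of them caches $M$ files' worth of an $N$-file library, and the relays have no caches. For large files and symmetric link rates, we prove that the cut-set bound is achievable on every such network within a factor $O((1+\log D)^{k-1})$. Here $k$ is the size of a user label and $D\le\lceil N/M\rceil$. The implied constant depends only on the label sizes, and not on the size, depth or degrees of the network. For large two-hop networks in which the users are tuples and the relays are projections specified by a hypergraph, the optimal server-to-relay rate is $(1-M/N)D^{1-1/\rho}$ up to polylogarithmic factors, where $\rho$ is the fractional edge cover number of the hypergraph. The main tool is a delivery scheme in which the set of users that needs each packet is a Cartesian product.
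\end{abstract}

\section{Introduction}

In coded caching, a server with $N$ files serves $K$ users, each of which can store the equivalent of $M$ files before its request is known. Maddah-Ali and Niesen \cite{MN14} showed that a rate of order $\min\{K,N,N/M\}$ suffices on a shared link, and that their scheme is within a constant factor of a cut-set bound. They left the extension to general networks open.

Trees can be handled by forwarding each coded packet toward the users that need it \cite{MN15}; see also \cite{KNMD16}. The difficulty begins when a user can be reached along several paths. The standard test case is the combination network \cite{Ji15}, which has one layer of relays and a user for every set of $r$ relays. Tang and Ramamoorthy \cite{TR16} showed that, if a two-hop network is resolvable, every relay can run its own shared-link scheme. They asked what can be done without resolvability, and on arbitrary topologies.

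Zewail and Yener \cite{ZY17} obtained the rate of \cite{TR16} on all combination networks. Wan \emph{et al.} gave further schemes and converses \cite{Wan17,Wan18a,Wan18b}. For $N\ge K$, one of their schemes is within a factor $2(1+KM/(rN))$ of optimal \cite{Wan18a}. This factor grows with the network, and the question of a constant gap is raised in \cite{Wan18b}. Routing schemes for general two-hop networks appear in \cite{BWC20}. For general networks with uncoded placement, Naderializadeh \emph{et al.} \cite{NMA17} proved that only a constant factor is lost by generating multicast messages without regard to the topology. Their delivery time is expressed through the multicast capacity region of the network, which is unknown in general.

In this work we approximately determine the achievable rates for a large class of multi-hop topologies. Informally, the class consists of networks whose nodes are indexed by short tuples or small sets, and whose links are determined by which indices coincide.

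\subsection{Main contributions}

Let $\mu=M/N<1$ and $D=\min\{K,N,\lceil N/M\rceil\}$. Throughout, only the users have caches, the users do not transmit, and the files are large.

\begin{itemize}
\item On every $(k,\ell)$-symmetric network (Definition~\ref{def:sym}), any symmetric rate vector that satisfies the cut condition becomes achievable when multiplied by $O_{k,\ell}((1+\log D)^{k-1})$. The condition is necessary up to a factor of $4$ for all schemes, including nonlinear ones (Theorem~\ref{thm:main}). The network may have any number of hops, unbounded degrees and cycles.
\item For the two-hop network defined by a fixed hypergraph, with alphabets of size at least $D$, the optimal server-to-relay rate is $(1-\mu)D^{1-1/\rho}$ up to a power of $\log D$ (Theorem~\ref{thm:proj}). The gap is constant if the dual of the fractional edge cover program has a unique optimum. Many of these networks are resolvable, and on them the rate of \cite{TR16} has order $(1-\mu)D$.
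\item For layered networks of subsets ordered by inclusion, we determine the optimal rates of all hops simultaneously, within a factor that depends only on the size of the user sets (Theorem~\ref{thm:subset}).
\end{itemize}

Our scheme applies the delivery rule of \cite{MN14} a second time, separately to each coordinate of a user's label and at many cache sizes at once. The ``caches'' for this second application are themselves sent over the network. Side information was also created during delivery in \cite{Wan18a}, by a different construction. We combine the cache sizes by the telescoping of tensor products that underlies Smolyak's sparse grids \cite{Sm63}. The exponent $\rho$ enters as it does in the counting problem of Friedgut and Kahn \cite{FK98}.

Section~\ref{sec:form} gives the model. Section~\ref{sec:scheme} describes the scheme and proves the main theorem. Section~\ref{sec:perf} evaluates the rates on specific families, and Section~\ref{sec:concl} concludes.

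\section{Problem Formulation and Background}
\label{sec:form}

We write $[n]=\{1,\dots,n\}$, and logarithms are to base $2$. For a vector $j$ and an index set $I$, let $j(I)=\sum_{i\in I}j_i$, and let $|j|$ be the sum of all entries.

A \emph{network} is a finite directed multigraph with one server and a set $\calU$ of $K$ users. Users have no outgoing links. All other nodes are relays. The server holds independent uniform files $W_1,\dots,W_N$ of $F$ bits each.

In the placement phase, each user stores an arbitrary function of the files of at most $MF$ bits, where $0\le M<N$. In the delivery phase, user $U$ requests $W_{d_U}$, and the requests are known to all nodes. Delivery is a finite sequence of transmissions on links. A transmission of the server is a function of the files. A transmission of a relay is a function of what that relay has received so far.

A rate vector $R=(R_e)$, indexed by links, is \emph{achievable} if the following holds for every $\epsilon>0$ and all large $F$. There is a scheme that, for all requests, sends at most $(R_e+\epsilon)F$ bits on each link $e$ and has error probability at most $\epsilon$. We ignore rounding in the division of files, since it affects $o(F)$ bits. As above,
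\[
\mu=M/N,\qquad D=\min\{K,N,\lceil N/M\rceil\},
\]
where $N/0=\infty$. We also put $L=\lfloor\log D\rfloor$.

A \emph{cut} is a set $\Theta$ of nodes that does not contain the server. Let $\partial\Theta$ be the set of links entering $\Theta$ from outside, and let $K(\Theta)$ be the number of users in $\Theta$. We say that $R$ satisfies the \emph{cut condition} if
\begin{equation}
\label{eq:cut}
R(\partial\Theta)\ge(1-\mu)\min\{D,K(\Theta)\}\quad\text{for every cut }\Theta .
\end{equation}

\begin{definition}
\label{def:sym}
Let $X$ be a finite set partitioned into \emph{alphabets}, and let $G$ be the group of all permutations of $X$ that preserve each alphabet. Let $k\ge1$. A network is \emph{$(k,\ell)$-symmetric} if, for some such $X$, the following hold.
\begin{itemize}
\item $G$ acts on the network by automorphisms, fixes the server, and permutes the users transitively.
\item Every user and every link $z$ has a label $\lambda(z)\subseteq X$, and $\lambda(gz)=g\lambda(z)$ for all $g\in G$. If $g$ fixes every element of $\lambda(z)$, then $gz=z$.
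\item User labels have size $k$, and link labels have size at most $\ell$.
\end{itemize}
A rate vector is \emph{symmetric} if $R_{ge}=R_e$ for all $g$ and $e$.
\end{definition}

\begin{example}[Projection networks]
\label{ex:proj}
Let $\calH$ be a family of $r$ nonempty proper subsets of $[k]$ whose union is $[k]$. There is a user for each $u\in[n]^k$, and a relay $(A,x)$ for each $A\in\calH$ and $x\in[n]^A$. The server is linked to every relay. User $u$ has links from the $r$ relays $(A,u_A)$, where $u_A=(u_i)_{i\in A}$. With one alphabet for each coordinate, this network is $(k,k)$-symmetric.
\end{example}

\begin{example}[Subset networks]
\label{ex:subset}
Let $p\ge2$ and $0=a_0<a_1<\dots<a_p=k\le n$. Layer $t$ consists of the $a_t$-subsets of $[n]$, so layer $0$ is the server and layer $p$ is the set of users. Each set is linked to its supersets in the next layer. This network is $(k,k)$-symmetric with the single alphabet $[n]$. The case $p=2$, $a_1=1$ is the combination network.
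\end{example}

\begin{example}
Take any number of relay types, and index the relays of each type by tuples over $[n]$ of length at most $m$. Let the users be the $k$-tuples with distinct entries, where $k\le m$, and index the server by the empty tuple. Suppose that the presence of a link between two nodes depends only on their types and on which of their entries are equal. The network is then $(k,2m)$-symmetric. For instance, the relays may form complete bipartite stages, an $n$-ary butterfly, or a Hamming graph of dimension $m$.
\end{example}

We now recall the scheme of \cite{TR16}. Consider a two-hop network in which each user has $r$ relays. Write $R_1$ for the rate on server-to-relay links and $R_2$ for the rate on relay-to-user links. The network is \emph{resolvable} if its users can be split into $\tilde K$ classes such that every relay serves exactly one user of each class. When $\tilde K\mu$ is an integer, the scheme achieves
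\begin{equation}
\label{eq:TR}
R_1=\frac{1-\mu}{r}\min\Big\{\frac{\tilde K}{1+\tilde K\mu},\,N\Big\},\qquad R_2=\frac{1-\mu}{r}.
\end{equation}

We will also use the multicast theorem of Ahlswede, Cai, Li and Yeung \cite{ACLY00}, which holds for directed networks with or without cycles. Suppose that link $e$ is allotted rate $c_e$, and that $c(\partial\Theta)\ge\sigma$ for every cut $\Theta$ containing a member of a given set of users. Then a message of $\sigma F$ bits can be delivered to all these users with at most $c_eF+o(F)$ bits on each link $e$.

\section{Proposed Caching Scheme}
\label{sec:scheme}

The scheme has three steps. First, the caches reduce the task to the delivery of only $D$ distinct messages. Second, these messages are recoded into packets, each of which is needed by a Cartesian product of users. Third, each packet is multicast through the network. Only the third step depends on the links.

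\subsection{Placement}

In the \emph{$D$-message problem} there are no caches. The server holds messages $Y_1,\dots,Y_D$ of equal size, and each user wants one of them. The assignment of messages to users is arbitrary and known to all nodes. Sizes and rates in this problem are measured in units of one message. The following lemma is a version of the separation principle of \cite{NMA17}, with a deterministic form of the placement of \cite{MN15}.

\begin{lemma}
\label{lem:place}
If a rate vector $R'$ suffices for the $D$-message problem under every assignment, then $(1-\mu)R'$ is achievable for the caching problem, with uncoded placement.
\end{lemma}

\begin{IEEEproof}
If $D=\min\{K,N\}$, every user caches the first $\mu F$ bits of every file. At most $D$ distinct files are requested, and their remainders are the messages.

Otherwise $D=\lceil1/\mu\rceil\ge2$. Put $\alpha=(1-\mu)/(1-1/D)\le1$. All users cache the same fraction $1-\alpha$ of each file. The rest of $W_d$ is split into equal subfiles $W_{d,\psi}$, indexed by $\psi\in\mathbb Z_D^{\calU}$. User $U$ caches those with $\psi(U)=0$. The cached fraction is $1-\alpha+\alpha/D=\mu$.

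Fix a user $U_0$. Let $\mathbf 1$ be the all-one vector and $\mathbf 1_U$ the indicator vector of $U$. For each $\chi\in\mathbb Z_D^{\calU}$ with $\chi(U_0)=0$ and each nonzero $t\in\mathbb Z_D$, form the messages
\[
Y_a=\bigoplus_{U:\,\chi(U)=a}W_{d_U,\;\chi-a\mathbf 1+t\mathbf 1_U},\qquad a\in\mathbb Z_D,
\]
and deliver $Y_{\chi(U)}$ to each user $U$. That user has cached every term of its message except its own. It therefore recovers the subfile with index $\psi=\chi-\chi(U)\mathbf 1+t\mathbf 1_U$.

Every $\psi$ with $\psi(U)\ne0$ arises in this way: take $t=\psi(U)$, and let $\chi$ be the shift of $\psi-t\mathbf 1_U$ by a constant that vanishes at $U_0$. There are $D^{K-1}(D-1)$ instances, each with message size $\alpha D^{-K}F$. These sizes add up to $(1-\mu)F$.
\end{IEEEproof}

\subsection{Packets with product addresses}

Let $X_1,\dots,X_k$ be nonempty finite sets of sizes $n_1,\dots,n_k$. In this subsection the users are the tuples $u\in X_1\times\dots\times X_k$, and $u$ wants $Y_{c(u)}$. The function $c$ is arbitrary, so the users that want a given message have no particular structure.

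A \emph{shape} is a vector $j\in\mathbb Z_{\ge0}^k$ with $|j|\le L$ and $2^{j_i}\le n_i$ for all $i$. An \emph{address} is a product $S=S_1\times\dots\times S_k$ with $S_i\subseteq X_i$. For $I\subseteq[k]$ and $x\in\prod_{i\in I}X_i$, a packet with address $S$ \emph{matches} $x$ if $x_i\in S_i$ for all $i\in I$.

A \emph{batch of shape $j$} is a finite collection of packets with addresses such that, for every $I\subseteq[k]$ and every $x\in\prod_{i\in I}X_i$,
\begin{equation}
\label{eq:batch}
\text{the packets matching $x$ have total size at most }3^k\,2^{|j|-j(I)} .
\end{equation}

\begin{lemma}
\label{lem:box}
For every assignment $c$, the server can form at most $2(1+L)^{k-1}$ batches, of distinct shapes, with the following property. For every tuple $u$, the message $Y_{c(u)}$ is a sum of vectors of unit size, one for each batch. The vector for a batch can be computed from the packets of that batch that match $u$.
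\end{lemma}

\begin{IEEEproof}
All sums are over $\mathbb F_2$.

\emph{One coordinate.} Fix $i$ and write $n=n_i$. Let $\Omega_i$ be the set of orderings $\omega=(\omega(1),\dots,\omega(n))$ of $X_i$, and let $J_i=\lfloor\log n\rfloor$. For each \emph{level} $m\in\{0,\dots,J_i+1\}$, put
\[
q=\lfloor n/2^m\rfloor,\qquad P_{i,m}(\omega)=\{\omega(1),\dots,\omega(q)\}.
\]
These sets shrink as $m$ grows.

Call a pair $(x,\omega)\in X_i\times\Omega_i$ \emph{active} at level $m$ if $x\notin P_{i,m}(\omega)$, that is, if $x=\omega(p)$ for some $p>q$. Rotating the entries of $\omega$ in positions $1,\dots,q,p$ cyclically gives $q+1$ orderings $\omega'$. The \emph{class} of $(x,\omega)$ consists of the $q+1$ pairs $(\omega'(p),\omega')$. Being orbits of a cyclic group, the classes partition the active pairs. The first entries of the pairs in a class are distinct. They form a set $S$, the \emph{support} of the class, and each pair $(x',\omega')$ in the class satisfies
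\begin{equation}
\label{eq:support}
P_{i,m}(\omega')=S\setminus\{x'\}.
\end{equation}
We record two counts.
\begin{itemize}
\item[(a)] The number of classes at level $m$ is $|\Omega_i|(n-q)/(q+1)\le2^m|\Omega_i|$.
\item[(b)] At most $|\Omega_i|$ of them have a given $x$ in their support, since each such class contains a pair $(x,\omega)$.
\end{itemize}

Define a linear operator $T_{i,m}$ on functions $\phi$ on $X_i\times\Omega_i$. Its value $(T_{i,m}\phi)(x,\omega)$ is the sum of $\phi$ over the class of $(x,\omega)$ if this pair is active, and is zero otherwise. This is the delivery rule of \cite{MN14}, when the part with index $\omega$ is cached by the members of $P_{i,m}(\omega)$. We have $T_{i,0}=0$ and $T_{i,J_i+1}=\Id$.

If the matrix of $\Id-T_{i,m}$ has a nonzero entry in row $(x,\omega)$ and column $(x',\omega')$, then $x\in P_{i,m}(\omega')$. For an active row this follows from \eqref{eq:support}. For any other row the only nonzero entry is on the diagonal, and $x\in P_{i,m}(\omega)$. Now put
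\[
\Delta_{i,m}=T_{i,m+1}-T_{i,m}=(\Id-T_{i,m})-(\Id-T_{i,m+1}),\qquad 0\le m\le J_i .
\]
These operators sum to $\Id$. Since $P_{i,m+1}(\omega')\subseteq P_{i,m}(\omega')$, the second expression gives
\begin{equation}
\label{eq:local}
\Delta_{i,m}\big[(x,\omega),(x',\omega')\big]\ne0\ \Longrightarrow\ x\in P_{i,m}(\omega').
\end{equation}

\emph{All coordinates.} Split each message $Y_a$ into equal parts $Y_a(\omega)$, indexed by $\omega=(\omega_1,\dots,\omega_k)\in\Omega=\prod_i\Omega_i$. Every packet will have size $1/|\Omega|$. Let $f(u,\omega)=Y_{c(u)}(\omega)$, regarded as a function on $\prod_i(X_i\times\Omega_i)$. User $u$ wants $f(u,\cdot)$. We have
\begin{equation}
\label{eq:tele}
f=\sum_{j}\Delta_jf,\qquad \Delta_j=\Delta_{1,j_1}\otimes\dots\otimes\Delta_{k,j_k},
\end{equation}
where $j$ runs over all vectors with $0\le j_i\le J_i$. We assign each term of \eqref{eq:tele} to a batch. The vector of user $u$ for a batch is the sum of the terms assigned to it, evaluated at $(u,\cdot)$.

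\emph{Terms with $|j|\ge L$.} For each shape $j'$ with $|j'|=L$, form a batch from all the uncoded parts $Y_a(\omega)$, giving $Y_a(\omega)$ the address $\prod_iP_{i,j'_i}(\omega_i)$. The packets matching a given $x\in\prod_{i\in I}X_i$ have total size at most $D\,2^{-j'(I)}\le2\cdot2^{|j'|-j'(I)}$. Thus \eqref{eq:batch} holds. There are at most $(1+L)^{k-1}$ such batches.

If $|j|\ge L$, choose $j'$ with $0\le j'\le j$ coordinatewise and $|j'|=L$. By \eqref{eq:local}, $(\Delta_jf)(u,\omega)$ is a sum of parts $Y_a(\omega')$ for which
\[
u_i\in P_{i,j_i}(\omega'_i)\subseteq P_{i,j'_i}(\omega'_i)\quad\text{for all } i.
\]
All these parts match $u$ in the batch of shape $j'$. We assign the term to that batch.

\emph{Terms with $|j|<L$.} Group these terms by $(j_1,\dots,j_{k-1})$. There are at most $(1+L)^{k-1}$ groups. In a given group, let $j$ denote the member with the largest last entry. It is a shape, and the last coordinate telescopes, so the terms of the group add up to
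\begin{equation}
\label{eq:group}
(\Delta_{1,j_1}\otimes\dots\otimes\Delta_{k-1,j_{k-1}}\otimes T_{k,j_k+1})f .
\end{equation}
Form a batch of shape $j$ as follows. For every choice of classes $C_1,\dots,C_k$, where $C_i$ is a class of coordinate $i$ at level $j_i$ or $j_i+1$, include the sum of $f$ over $C_1\times\dots\times C_k$ as a packet. Its address is the product of the supports. By (a) and (b), the packets matching $x\in\prod_{i\in I}X_i$ have total size at most
\[
2^{|I|}\prod_{i\notin I}(2^{j_i}+2^{j_i+1}),
\]
which gives \eqref{eq:batch}.

Finally, expand each $\Delta_{i,j_i}$ in \eqref{eq:group} as $T_{i,j_i+1}-T_{i,j_i}$. The value of each resulting term at $(u,\omega)$ is either zero or a packet of this batch that matches $u$. We assign the whole group to this batch.
\end{IEEEproof}

\begin{example}
Consider the projection network with $k=2$ and $\calH=\{\{1\},\{2\}\}$, for large $n$. Here one level $m$ is enough. Write
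\[
f=(T_{1,m}\otimes\Id)f+((\Id-T_{1,m})\otimes\Id)f .
\]
The relay indexed by $u_2$ carries the class sums that give the first term, at rate at most $2^m$. The relay indexed by $u_1$ carries the parts $Y_a(\omega)$ with $u_1\in P_{1,m}(\omega_1)$, at rate at most $D2^{-m}$. These parts act as a cache and give the second term. Taking $2^m\approx\sqrt D$ balances the two rates. In a general network the best relay differs from one combination of levels to another, and \eqref{eq:tele} allows each combination to take its own route.
\end{example}

\subsection{Delivery over the network}

\begin{theorem}
\label{thm:main}
Let $0\le M<N$.
\begin{enumerate}
\item[(i)] On any network, if $R$ is achievable, then $4R$ satisfies the cut condition \eqref{eq:cut}.
\item[(ii)] On a $(k,\ell)$-symmetric network, if $R$ is symmetric and satisfies \eqref{eq:cut}, then
\[
\gamma\,(1+\log D)^{k-1}R,\qquad \gamma=2^{\ell+1}\big(12k(\ell+1)\big)^k,
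\]
is achievable with uncoded placement.
\end{enumerate}
\end{theorem}

For part (ii) we first give the users coordinates. Fix a user $U_0$, list its label as a tuple $u^0$, and let $X_i$ be the alphabet containing $u^0_i$. The same alphabet may occur for several $i$. For each user $U$, choose $g\in G$ with $U=gU_0$, and call $u=gu^0$ the tuple of $U$. It lists the label $\lambda(U)$. Distinct users have distinct tuples, because $gu^0=g'u^0$ implies that $g^{-1}g'$ fixes $U_0$. Tuples that belong to no user are assigned an arbitrary message, so that Lemma~\ref{lem:box} applies.

Put $R'=R/(1-\mu)$, so that $R'(\partial\Theta)\ge\min\{D,K(\Theta)\}$ for every cut. The next lemma turns this condition on sets of users into a weighted condition for a single user.

\begin{lemma}
\label{lem:cut}
Under the hypotheses of Theorem~\ref{thm:main}(ii), let $U$ be a user with tuple $u$, and let $j$ be a shape. For each link $e$ put
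\[
I(e)=\{i:u_i\in\lambda(e)\},\qquad w_e=2^{j(I(e))}R'_e .
\]
Then every cut $\Theta$ containing $U$ has $w(\partial\Theta)\ge2^{|j|}/\gamma_0$, where $\gamma_0=2^\ell(4k)^k$.
\end{lemma}

\begin{IEEEproof}
For $I\subseteq[k]$, let $G_I$ be the subgroup of $G$ that fixes $u_i$ for all $i\in I$. The group $G_{[k]}$ fixes $U$ and preserves $w$. The function $\Theta\mapsto w(\partial\Theta)$ is submodular, so its minimizers among the cuts containing $U$ are closed under intersection. The smallest minimizer $\Theta_0$ is unique, and is therefore invariant under $G_{[k]}$.

\emph{Translating the cut.} Put $b_i=\max\{1,\lfloor2^{j_i}/k\rfloor\}$, so that $2^{j_i}/(2k)\le b_i\le2^{j_i}$. Choose pairwise disjoint sets $B_i\subseteq X_i$ with $|B_i|=b_i$. This is possible because an alphabet of size $n$ is used by at most $\min\{k,n\}$ coordinates, each with $b_i\le\max\{1,n/k\}$.

For each $v\in B=\prod_iB_i$, choose $g_v\in G$ with $g_vu=v$. The set $\Theta_1=\bigcup_{v\in B}g_v\Theta_0$ is a cut. It contains the users $g_vU$, which are distinct because their labels are distinct. Also $|B|\le2^{|j|}\le D$. A link that enters $\Theta_1$ enters some $g_v\Theta_0$. Hence
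\begin{equation}
\label{eq:union}
\frac{2^{|j|}}{(2k)^k}\le|B|\le R'(\partial\Theta_1)\le R'\Big(\bigcup_{v\in B}g_v\,\partial\Theta_0\Big).
\end{equation}

\emph{Counting the translates.} The set $\partial\Theta_0$ is a disjoint union of orbits of $G_{[k]}$. Let $O=G_{[k]}e$ be one of them. The set $I=I(e)$ is the same for all links in $O$. Let $O^+=G_Ie$, which contains $O$. We claim that
\begin{equation}
\label{eq:orbit}
|O^+|\le2^{k+\ell}|O| .
\end{equation}
Let $\Lambda=\lambda(e)\setminus\{u_i:i\in I\}$ and $Z=\{u_i:i\notin I\}$. By the definition of $I$, the set $Z$ is disjoint from $\lambda(e)$. Take $g$ uniformly at random in $G_I$, so that $ge$ is uniform on $O^+$.

Suppose that $g\Lambda\cap Z=\emptyset$. The map that equals $g$ on $\lambda(e)$ and the identity on $Z$ is then injective and preserves alphabets. It extends to some $g'\in G_{[k]}$. Since $g$ and $g'$ agree on $\lambda(e)$, we have $ge=g'e\in O$.

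To bound the probability of this event, consider one alphabet. Suppose it has $\nu$ elements other than the $u_i$ with $i\in I$, of which $a$ lie in $\Lambda$ and $z$ lie in $Z$. Then $\nu\ge a+z$, and the probability that $g\Lambda$ avoids $Z$ in this alphabet is
\[
\binom{\nu-z}{a}\Big/\binom{\nu}{a}\ \ge\ \binom{a+z}{a}^{-1}\ \ge\ 2^{-a-z}.
\]
The first inequality holds because the ratio is nondecreasing in $\nu$. The alphabets are permuted independently, and $|\Lambda|+|Z|\le\ell+k$. This proves \eqref{eq:orbit}.

If $v$ and $v'$ agree on $I$, then $g_{v'}^{-1}g_v\in G_I$, and so $g_vO^+=g_{v'}O^+$. Thus there are at most $\prod_{i\in I}b_i\le2^{j(I)}$ distinct sets $g_vO^+$. Since $R'$ is symmetric,
\[
R'\Big(\bigcup_{v\in B}g_vO\Big)\le2^{j(I)}|O^+|R'_e\le2^{k+\ell}w(O).
\]
Summing over the orbits and using \eqref{eq:union} gives $2^{|j|}/(2k)^k\le2^{k+\ell}w(\partial\Theta_0)$.
\end{IEEEproof}

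\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
(ii) Consider a batch of shape $j$ from Lemma~\ref{lem:box}. For an address $S$ and a link $e$, let $I(e,S)=\{i:\lambda(e)\cap S_i\ne\emptyset\}$. To a packet of size $\sigma$ and address $S$, allot the rate
\[
\sigma\gamma_0\,2^{-|j|}\,2^{j(I(e,S))}R'_e
\]
on each link $e$. If the packet matches the tuple $u$ of a user $U$, then $\{i:u_i\in\lambda(e)\}\subseteq I(e,S)$. By Lemma~\ref{lem:cut}, the allotted rate across every cut containing $U$ is at least $\sigma$. The multicast theorem therefore delivers the packet to all the users that it matches.

We now add the allotments on a link $e$. A packet with $I(e,S)=I$ matches some $x\in\prod_{i\in I}(\lambda(e)\cap X_i)$, and there are at most $\ell^{|I|}$ such $x$. By \eqref{eq:batch}, the total for the batch is at most
\[
\gamma_0\,2^{-|j|}R'_e\sum_{I\subseteq[k]}2^{j(I)}\,\ell^{|I|}\,3^k2^{|j|-j(I)}
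=\gamma_0\,3^k(1+\ell)^kR'_e=\frac{\gamma}{2}R'_e .
\]
There are at most $2(1+L)^{k-1}$ batches. So $\gamma(1+L)^{k-1}R'$ suffices for the $D$-message problem, and Lemma~\ref{lem:place} completes the proof of (ii).

(i) This is the cut-set argument of \cite{MN14}. Fix a cut $\Theta$ with $s=\min\{D,K(\Theta)\}\ge1$. Choose $t\le s$ users in $\Theta$, and let $\mathbf Z$ denote their caches. Relays have no caches and users do not transmit. By induction on the transmissions, everything received inside $\Theta$ is a function of the signals on $\partial\Theta$. If the chosen users request the files in a $t$-set $E\subseteq[N]$, Fano's inequality gives
\[
R(\partial\Theta)F\ge H(W_E\mid\mathbf Z)-o(F).
\]
Let $E$ run over the $N$ cyclic shifts of $[t]$. Every file occurs in exactly $t$ of them, so Shearer's inequality \cite{CGFS86} gives
\[
\sum_EH(W_E\mid\mathbf Z)\ge tH(W_1,\dots,W_N\mid\mathbf Z)\ge t(N-tM)F .
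\]
Hence $R(\partial\Theta)\ge t(1-t\mu)$.

For $s=1$, take $t=1$. For $s\ge2$, take $t=\lfloor s/2\rfloor$ and note that $s\le D$ implies $\mu\le1/(s-1)$. We need $t(1-t\mu)\ge(1-\mu)s/4$. Both sides are affine in $\mu$. At $\mu=0$ the inequality reads $t\ge s/4$, and at $\mu=1/(s-1)$ it reads $t(s-1-t)\ge s(s-2)/4$. Both are true.
\end{IEEEproof}

Theorem~\ref{thm:main} can also be read as a statement about time. Suppose that the links of a $(k,\ell)$-symmetric network have symmetric capacities $C_e$, and let $\tau^*$ be the least $\tau$ for which $\tau C$ is achievable. Then
\[
\frac{\tau_0}{4}\le\tau^*\le\gamma(1+\log D)^{k-1}\tau_0,\qquad
\tau_0=\max_{\Theta:\,K(\Theta)\ge1}\frac{(1-\mu)\min\{D,K(\Theta)\}}{C(\partial\Theta)} .
\]
For fixed label sizes and fixed $M/N>0$, the gap stays bounded however large the network is.

\section{Performance Analysis}
\label{sec:perf}

On the networks of Examples~\ref{ex:proj} and~\ref{ex:subset} the batches can be routed directly. This gives explicit rates and smaller gaps.

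For a family $\calH$ as in Example~\ref{ex:proj}, let
\[
\rho=\max\{|y|:\ y\in\mathbb R_{\ge0}^k,\ y(A)\le1\text{ for all }A\in\calH\}.
\]
By linear programming duality, $\rho$ is the fractional edge cover number of $\calH$. The members of $\calH$ are proper subsets, so $\rho\ge k/(k-1)>1$. Let $\calP$ be the polytope of maximizers, and let $\delta$ be its dimension.

\begin{theorem}
\label{thm:proj}
There are constants $c,C>0$, depending only on $\calH$, such that the following holds on the projection network whenever $n\ge D$. Every achievable pair $(R_1,R_2)$ has
\[
R_1\ge c(1-\mu)D^{1-1/\rho},
\]
and the pair
\[
R_1=C(1-\mu)D^{1-1/\rho}(1+\log D)^{\delta},\qquad R_2=1-\mu
\]
is achievable.
\end{theorem}

\begin{IEEEproof}
For the lower bound, take $y\in\calP$ and put $b_i=\lfloor D^{y_i/\rho}\rfloor\le n$. The set $\prod_i[b_i]$ contains between $2^{-k}D$ and $D$ users. They are served by at most $\sum_{A\in\calH}D^{y(A)/\rho}\le rD^{1/\rho}$ relays. Only server links enter the cut formed by these users and relays. Theorem~\ref{thm:main}(i) gives $4rD^{1/\rho}R_1\ge(1-\mu)2^{-k}D$.

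For the upper bound, apply Lemma~\ref{lem:box} with $X_i=[n]$. For a batch of shape $j$, choose $A\in\calH$ maximizing $j(A)$. Send to each relay $(A,x)$ the packets of the batch that match $x$. By \eqref{eq:batch}, this costs at most $3^k2^{|j|-j(A)}$ per link. The relay then holds every packet of the batch that matches one of its users, so it can compute that user's vector for the batch. It sends each user the sum of these vectors over all the batches that it handles, at rate $1$. The user adds the $r$ signals that it receives.

By Lemma~\ref{lem:place}, it remains to show that
\begin{equation}
\label{eq:sum}
\sum_{j\in\mathbb Z^k_{\ge0}:\ |j|\le L}2^{|j|-\max_{A\in\calH}j(A)}=O_{\calH}\big(D^{1-1/\rho}(1+L)^\delta\big).
\end{equation}
Hoffman's bound \cite{Ho52} states that, for a fixed feasible system of linear inequalities, the distance from a point to the solution set is at most a constant times its largest violation. We apply it to
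\[
\calP=\{y\ge0:\ |y|=\rho,\ y(A)\le1\text{ for all }A\in\calH\}.
\]
If $|j|=m\ge1$, then $y=\rho j/m$ satisfies $y\ge0$ and $|y|=\rho$. The definition of $\rho$ forces $\max_Ay(A)\ge1$. So there is an $\eta=\eta(\calH)>0$ with $\max_Ay(A)-1\ge\eta\operatorname{dist}(y,\calP)$, that is,
\[
\max_Aj(A)\ge\frac m\rho+\eta\operatorname{dist}\Big(j,\frac m\rho\calP\Big).
\]
The polytope $(m/\rho)\calP$ can be covered by $O((1+m)^\delta)$ unit balls. Hence $O((1+m)^\delta(1+t)^k)$ integer points lie at a distance in $[t,t+1)$ from it. The terms of \eqref{eq:sum} with $|j|=m$ therefore add up to
\[
O\Big(2^{m(1-1/\rho)}(1+m)^\delta\sum_{t\ge0}(1+t)^k2^{-\eta t}\Big)
=O\big(2^{m(1-1/\rho)}(1+m)^\delta\big).
\]
The term $j=0$ equals $1$. Since $\rho>1$, summing over $m\le L$ gives \eqref{eq:sum}.
\end{IEEEproof}

We now compare these rates with \cite{TR16}. Suppose that every member of $\calH$ has size $a$, and that $n\ge\max\{k,D\}$ is a prime power. Each coset of a $[k,a]$ Reed--Solomon code over $\mathbb F_n$ contains exactly one word with prescribed values on any $a$ coordinates. The cosets thus show that the projection network is resolvable, with $\tilde K=n^{k-a}\ge D$. Since $D\mu\le2$, the rate $R_1$ in \eqref{eq:TR} is at least $(1-\mu)D/(3r)$.

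Theorem~\ref{thm:proj} lowers this rate by a factor of order $D^{1/\rho}/(1+\log D)^\delta$, while $R_2$ grows by the fixed factor $r$. Table~\ref{tab} lists some cases. In each row, every coordinate lies in the same number of sets. It follows that $\rho=k/a$ and that all the constraints $y(A)\le1$ are tight on $\calP$, so $\delta$ is $k$ minus the rank of the incidence matrix. The first row shows that every rational number in $(0,1)$ is the optimal exponent of some family of resolvable networks.

\begin{table}[t]
\centering
\caption{Order of $R_1/(1-\mu)$ on resolvable projection networks, for fixed $\calH$ and $n\ge D\ge2$}
\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
$\calH$ & $\rho$ & $\delta$ & Scheme of \cite{TR16} & New scheme & Lower bound\\
\hline
All $a$-subsets of $[k]$, $1\le a<k$ & $k/a$ & $0$ & $D$ & $D^{1-a/k}$ & $D^{1-a/k}$\\
Edges of a cycle of odd length $k$ & $k/2$ & $0$ & $D$ & $D^{1-2/k}$ & $D^{1-2/k}$\\
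Lines of the Fano plane & $7/3$ & $0$ & $D$ & $D^{4/7}$ & $D^{4/7}$\\
$\{123,145,246,356\}$ & $2$ & $2$ & $D$ & $D^{1/2}\log^2D$ & $D^{1/2}$\\
\hline
\end{tabular}
\end{table}

The same batches can serve several hops at once.

\begin{theorem}
\label{thm:subset}
In the subset network of Example~\ref{ex:subset}, let $R_t$ be the rate on the links entering layer $t$. There are constants $c,C>0$, depending only on $k$, such that the following holds for all $n\ge k$ and $0\le M<N$. Every achievable vector has $R_t\ge c(1-\mu)D^{1-a_t/k}$ for all $t\in[p]$, and the vector with $R_t=C(1-\mu)D^{1-a_t/k}$ for all $t\in[p]$ is achievable.
\end{theorem}

\begin{IEEEproof}
Let $m\ge k$ be the least integer with $\binom mk\ge D$. Then $m\le n$ because $D\le K$, and $m\le2kD^{1/k}$ because $\binom mk\ge(m/k)^k$. Consider the cut formed by the subsets of $[m]$ in layers $t,\dots,p$. It contains at least $D$ users. All its entering links end in layer $t$, and there are at most $2^km^{a_t}$ of them. Theorem~\ref{thm:main}(i) gives the lower bound.

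For the upper bound, identify each user with its increasing tuple and apply Lemma~\ref{lem:box} with $X_i=[n]$. For a batch of shape $j$, choose $\emptyset=I_0\subset I_1\subset\dots\subset I_p=[k]$ so that $I_t$ indexes the $a_t$ largest entries of $j$.

Let $1\le t<p$, and let $A$ be a node of layer $t$. For each bijection $x:I_t\to A$, this node receives the packets matching $x$ from the node $x(I_{t-1})$ of the previous layer, which holds them by induction. This costs at most $k!\,3^k2^{|j|-j(I_t)}$ on each link entering layer $t$. Now apply \eqref{eq:sum} to the family of all $a_t$-subsets of $[k]$, which has $\rho=k/a_t$ and $\delta=0$. That estimate does not involve $n$. It shows that the total over all batches is $O_k(D^{1-a_t/k})$.

On the last hop, the node $\{u_i:i\in I_{p-1}\}$ can compute the vector of user $u$ for the batch. Each node of layer $p-1$ sends each of its users the sum of the vectors for which it is responsible, at rate $1$. Lemma~\ref{lem:place} completes the proof.
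\end{IEEEproof}

Thus, up to constants depending on $k$, there is no tradeoff between the hops of a subset network. The special case $p=2$, $a_1=1$ gives a gap for combination networks that depends only on the number of relays per user.

The gain in rate has a cost in subpacketization. The scheme uses up to $D^K\prod_in_i!$ parts per file before any network coding is applied, which is far more than in \cite{TR16}. Our results concern large files only.

\section{Conclusions}
\label{sec:concl}

For symmetric networks with labels of bounded size and caches at the users, the cut-set bound determines the achievable symmetric rates of coded caching up to a power of $1+\log D$. The reason is that arbitrary requests can be served by a polylogarithmic number of batches of packets with product addresses, and every such network carries one batch within a constant factor of its cut-set bound. On large two-hop projection networks, the optimal exponent is determined by the fractional edge cover number. We have not determined whether the logarithmic factor is ever necessary, or whether the same rates can be reached with small subpacketization. Networks without symmetry, and networks with caches at the relays, are outside the scope of our achievability results.

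\end{document}
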